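# Knowability is decidable in minimal intuitionistic public announcement logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula is knowable if, wherever it holds, some true public announcement makes it known. We study this notion on birelational frames that need not be confluent, and we prove a subformula property. If a goal can always be reached from an announcement-free precondition by some announcement, then it can always be reached by announcing a disjunction of conjunctions of subformulas of that precondition. It follows that knowability is decidable, and we show that it is NEXPTIME-complete. This holds on the class of all frames and on the class of frames with equivalence relations, for any fixed number of agents, with or without distributed and common knowledge. Decidability extends to arbitrarily nested quantifiers over announcements, provided that they occur strictly positively and range over increasing sets. The absence of confluence is essential: on confluent frames with two equivalence relations, knowability is undecidable.

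## 1 Introduction

Public announcements give a concrete meaning to Fitch's question of which truths can be known [4, 13]. Following [1], a formula $B$ is *knowable* if, wherever $B$ holds, some true announcement makes the agent know $B$. The Moore sentence $p\wedge\neg\square p$ is not knowable. The *successful* formulas, which are known after their own announcement, are knowable, but they are not the only ones. On frames with an equivalence relation, $\neg q\vee\square q\vee(q\wedge p\wedge\neg\square p)$ is unsuccessful, and yet one of the announcements $q$ and $\neg q$ always makes it known. The difficulty is that the definition puts no bound on the announcement that may be needed.

The thesis that truths are knowable is closely tied to intuitionism, so it is natural to ask the question in intuitionistic public announcement logic. That logic was developed on confluent birelational frames [3, 18]. Balbiani, van Ditmarsch, Gencer and Lerouvillois [2] recently dispensed with confluence by using a binary modality $\triangleright$. They axiomatized the logic $\mathbf L_{\min}$ of all frames and the logic $\mathbf L_{\mathrm{equ}}$ of frames with an equivalence relation. They end by proposing a study of successful announcements, for several agents with common or distributed knowledge.

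We show that, in their setting, the search for an announcement can be bounded. Let $\langle!\rangle C$ say that $C$ holds after the restriction to some increasing set containing the current point. Let $\mathcal C_{\min}$, $\mathcal C_{\mathrm{sym}}$ and $\mathcal C_{\mathrm{equ}}$ be the classes of frames whose accessibility relations are respectively arbitrary, reflexive and symmetric, and equivalence relations. On these three classes, for any fixed number of agents and with distributed and common knowledge allowed, we prove the following.

**Proposition 5.** Let $B$ contain no announcement and no quantifier. Then $B\to\langle!\rangle C$ is valid if and only if $B\to\bigvee_A(A\wedge[A]C)$ is valid, where $A$ ranges over the disjunctions of conjunctions of subformulas of $B$.

**Proposition 6.** Validity is decidable for formulas in which existential and universal quantifiers over increasing sets occur only strictly positively, whatever their nesting.

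**Proposition 8.** Knowability is NEXPTIME-complete. So is the existence of a single announcement that reaches a given goal from a given precondition.

In Proposition 5, the candidate announcements do not depend on the goal. The reason is that, without confluence, one may put new points above a given point without adjusting its neighbours. This yields a model in which every announcement behaves like a combination of subformulas of $B$. The traditional semantics forbids this construction, and the result then fails.

**Proposition 10.** Knowability is undecidable on the confluent frames of $\mathcal C_{\mathrm{sym}}$ and, with at least two agents, on the confluent frames of $\mathcal C_{\mathrm{equ}}$.

The closest earlier work is classical; see [10] for a survey. For one $\mathbf{S5}$ agent, quantifiers over announcements can be eliminated [1], and the successful formulas are characterized in [15]. For several agents, arbitrary announcement logic is undecidable [14], and so is the logic of a knowability operator with three agents [16]. Decidability has been recovered by allowing only Boolean announcements [11], or by passing to non-public updates [12]. Here announcements are public and unrestricted. We know of no earlier decision procedure for intuitionistic knowability.

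Sections 2 and 3 fix the syntax and the semantics. Section 4 contains the main construction, and Section 5 draws its consequences. Section 6 determines the complexity, and Section 7 treats confluent frames. For background on intuitionistic and modal logic, see [9].

## 2 Syntax

Fix a countably infinite set of atoms and a finite set $\mathrm{Ag}=\{1,2,\dots\}$ of at least one agent. A *group* $G$ is a nonempty subset of $\mathrm{Ag}$. *Formulas* are given by
$$A::=p\mid\bot\mid\top\mid A\vee A\mid A\wedge A\mid A\to A\mid A\triangleright_G A\mid A\triangleright^+_G A\mid[A]A\mid\langle!\rangle A\mid[!]A .$$
We write $\neg A$ for $A\to\bot$ and $\square_aA$ for $\top\triangleright_{\{a\}}A$. The modality $\triangleright_G$ is relativized distributed knowledge, and $\triangleright^+_G$ is relativized common knowledge in the style of [5]. The symbols $\langle!\rangle$ and $[!]$ are the *quantifiers*.

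A formula is *plain* if it has no quantifier. It is *modal* if it is plain and has no announcement. The language of [2] consists of the plain formulas with one agent and without $\triangleright^+$. The *strictly positive* formulas are given, with $A$ plain, by
$$P::=A\mid P\vee P\mid P\wedge P\mid A\to P\mid A\triangleright_GP\mid A\triangleright^+_GP\mid[A]P\mid\langle!\rangle P\mid[!]P .$$

For a modal $K$ and a strictly positive $D$, the *relativization* $D^K$ is defined as follows.

- It fixes atoms, $\bot$ and $\top$, and commutes with $\vee$, $\wedge$ and $\to$.
- $(D\triangleright E)^K=(K\wedge D^K)\triangleright E^K$, for each binary modality $\triangleright$.
- $([D]E)^K=D^K\to E^{K\wedge D^K}$.
- $D^K=[K]D$ if $D$ begins with a quantifier.

If $D$ is plain, then $D^K$ is modal, and each symbol of $D$ contributes at most two subformulas beyond those of $K$. Hence $D^K$ is computable in polynomial time when subformulas are shared, much as in [17].

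## 3 Semantics

A *frame* is a nonempty set $W$ with a preorder $\le$ and a binary relation $R_a$ for each agent $a$. Put $R_G=\bigcap_{a\in G}R_a$. A *model* $M$ adds a valuation $V$ that assigns an increasing set to each atom. For a nonempty increasing set $X$, let $M|X$ be the restriction of $M$ to $X$. We write $\|A\|$ for the truth set of $A$, and $M|A$ for the restriction to $\|A\|$.

The intuitionistic connectives have their usual truth conditions. For the others:

- $s\models A\triangleright_GB$ if every $u\in\|A\|$ with $s\le t\,R_G\,u$ for some $t$ satisfies $B$.
- $s\models A\triangleright^+_GB$ if $u_k\models B$ whenever $k\ge1$, $s\le t_1R_{a_1}u_1\le\dots\le t_kR_{a_k}u_k$, all $a_i$ are in $G$ and all $u_i$ are in $\|A\|$.
- $s\models[A]B$ if $M|A,t\models B$ for all $t\ge s$ in $\|A\|$.
- $s\models\langle!\rangle B$ if $M|X,s\models B$ for some increasing $X\ni s$.
- $s\models[!]B$ if $M|X,t\models B$ for all $t\ge s$ and all increasing $X\ni t$.

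A *generated submodel* is a restriction to a set closed under $\le$ and under every $R_a$. The next proposition is a routine induction, and we often use it silently.

**Proposition 1.** *Truth sets are increasing. The truth of a formula at a point depends only on the atoms occurring in the formula, and is unchanged in generated submodels containing the point.*

**Proposition 2.** *Let $K$ be modal, $D$ strictly positive and $s\in\|K\|$. Then $M|K,s\models D$ if and only if $M,s\models D^K$. In particular, $D$ is equivalent to $D^\top$.*

*Proof.* By induction on $D$, for all $K$ at once. A $\le$-step never leaves $\|K\|$. So only the endpoints of $R$-steps have to be tested against $K$, and this is what the clause for the modalities does. For $[D]E$, use $(M|K)|D=M|(K\wedge D^K)$. ∎

A frame is *confluent* if, for $R$ any $R_a$ or its converse, $sRu\le v$ implies that $s\le tRv$ for some $t$. A nonempty class of frames is *free* if it is closed under finite disjoint unions and under replacing the preorder by a larger preorder. The classes $\mathcal C_{\min}$, $\mathcal C_{\mathrm{sym}}$ and $\mathcal C_{\mathrm{equ}}$ are free. Their subclasses of confluent frames are not.

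Let $\mathcal C$ be a class of frames. A plain formula $B$ is *knowable* by $a$ on $\mathcal C$ if every point of a $\mathcal C$-model that satisfies $B$ satisfies $A\wedge[A]\square_aB$ for some plain $A$, which may depend on the model and the point. The *synthesis problem* asks, given plain $B$ and $C$, whether $\mathcal C\models B\to A\wedge[A]C$ for some plain $A$.

## 4 Types

In this section, $\mathcal C$ is a free class and $\Sigma$ is a finite set of modal formulas closed under subformulas.

The *type* $\mathrm{tp}(s)$ of a point is the set of members of $\Sigma$ true at $s$. A subset of $\Sigma$ is *realizable* if it is the type of a point of a $\mathcal C$-model. We write $\hat\sigma$ for the conjunction of $\sigma\subseteq\Sigma$. For a family $U\subseteq\wp(\Sigma)$ that is closed upwards under inclusion, put
$$A_U=\bigvee_{\tau\in U}\hat\tau .$$
Thus $s\models A_U$ if and only if $\mathrm{tp}(s)\in U$. We call these formulas *$\Sigma$-announcements*. Up to equivalence, they are the disjunctions of conjunctions of members of $\Sigma$.

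Let $M$ be a model and let $L$ be a set of points whose complement is increasing. We call the points of $L$ *loose*. The model $M^L$ has the same points and the same relations $R_a$ as $M$. Its preorder is
$$s\le^Lt\quad\text{if and only if}\quad s\le t,\ \text{ or }\ s\in L\text{ and }\mathrm{tp}(s)\subseteq\mathrm{tp}(t).$$
This relation is transitive, because types increase along $\le$ and a point below a loose point is loose. The value of $p$ in $M^L$ is the largest $\le^L$-increasing subset of $V(p)$. The construction is a relative of filtration and of the gluing argument for the disjunction property [9].

**Proposition 3.**

1. *Each point has the same type in $M^L$ as in $M$.*
2. *If $Y$ is increasing in $M$ and disjoint from $L$, then $Y$ is increasing in $M^L$ and $M^L|Y=M|Y$.*

*Proof.* Item (2) holds because a point outside $L$ acquires no new point above it.

We prove (1) by induction on the members of $\Sigma$. The key fact is that $s\le^Lt$ implies $\mathrm{tp}(s)\subseteq\mathrm{tp}(t)$, with types computed in $M$. This settles the atoms, and the cases of $\bot,\top,\vee,\wedge$ are immediate.

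Let $F$ be $D\to E$, $D\triangleright_GE$ or $D\triangleright_G^+E$. If $F$ fails at $s$ in $M$, then the same witnesses refute it in $M^L$.

Suppose that $F$ holds at $s$ in $M$. Then it holds in $M$ at every $t$ with $s\le^Lt$. In the first two cases, the induction hypothesis then shows that $F$ holds at $s$ in $M^L$. In the third case, note that if $F$ holds at $t$ in $M$, $a\in G$, $tR_au$ and $u\models D$, then both $E$ and $F$ hold at $u$ in $M$. Repeating these two observations along a path of $M^L$ gives the result. ∎

Proposition 4 says that a single model tests all announcements at once. Its proof is a diagonal argument.

**Proposition 4.** *Let $C$ be any formula. There are a $\mathcal C$-model $N$ and, for each realizable $\sigma$, a point $s_\sigma$ of $N$ of type $\sigma$, with the following property. For every increasing set $X$ of $N$ there is a $\Sigma$-announcement $A$ such that:*

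1. *the truth set of $A$ in $N$ is contained in $X$;*
2. *for all realizable $\sigma$, if $s_\sigma\in X$ and $N|X,s_\sigma\models C$, then $\mathcal C\models\hat\sigma\to A\wedge[A]C$.*

*Proof.* For each realizable $\sigma$, choose a $\mathcal C$-model $M_\sigma$ with a point $s_\sigma$ of type $\sigma$.

Next consider each pair $(U,\sigma)$ such that $U$ is closed upwards, $\sigma\in U$ and $\mathcal C\not\models\hat\sigma\to[A_U]C$. Choose a $\mathcal C$-model $M_{U,\sigma}$ with a point $t_{U,\sigma}$ such that
$$\sigma\subseteq\mathrm{tp}(t_{U,\sigma})\qquad\text{and}\qquad M_{U,\sigma}|A_U,\ t_{U,\sigma}\not\models C .$$

Let $M$ be the disjoint union of these finitely many models. Let $L$ consist of all points of the models $M_\sigma$ and, in each $M_{U,\sigma}$, of the points whose type is not in $U$. The complement of $L$ is increasing. Put $N=M^L$. Since $\mathcal C$ is free, $N$ is a $\mathcal C$-model. By Proposition 3, types are unchanged.

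Given an increasing set $X$ of $N$, define
$$U=\{\tau\subseteq\Sigma:\ \text{every point }v\text{ of }N\text{ with }\tau\subseteq\mathrm{tp}(v)\text{ lies in }X\}.$$
This family is closed upwards. Put $A=A_U$. Every point whose type is in $U$ lies in $X$, which is (1).

**We claim that every loose point $u\in X$ has its type in $U$.** Indeed, every point whose type contains $\mathrm{tp}(u)$ is above $u$ in $N$, and $X$ is increasing.

Now suppose that $s_\sigma\in X$ and $N|X,s_\sigma\models C$. By the claim, $\sigma\in U$. Hence $\hat\sigma\to A$ is valid.

**We claim that $\mathcal C\models\hat\sigma\to[A]C$.** If not, then $M_{U,\sigma}$ is one of the chosen models. Let $Y$ be the set of its points whose type is in $U$. These points lie in $X$, by (1). Its other points are loose, so they lie outside $X$, by the previous claim.

The set $Y$ is increasing and disjoint from $L$. By Proposition 3(2), $M_{U,\sigma}|A$ is therefore a generated submodel of $N|X$. So $C$ fails at $t_{U,\sigma}$ in $N|X$. But $s_\sigma$ is loose, so $s_\sigma\le^Lt_{U,\sigma}$. This contradicts Proposition 1. ∎

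## 5 Knowability

**Proposition 5 (Subformula property).** *Let $\mathcal C$ be free, let $B$ be modal with set of subformulas $\Sigma$, and let $C$ be any formula. The following are equivalent.*

- *(a) $\mathcal C\models B\to\langle!\rangle C$.*
- *(b) For every realizable $\sigma\ni B$, there is a $\Sigma$-announcement $A$ with $\mathcal C\models\hat\sigma\to A\wedge[A]C$.*
- *(c) $\mathcal C\models B\to\bigvee_A(A\wedge[A]C)$, where $A$ ranges over the $\Sigma$-announcements.*

*Moreover, if $\mathcal C\models B\to A'\wedge[A']C$ for some formula $A'$, then this holds for some $\Sigma$-announcement.*

*Proof.* Clearly (b) implies (c), and (c) implies (a). Let $N$ be the model of Proposition 4.

Assume (a), and let $\sigma\ni B$ be realizable. Then $s_\sigma\models\langle!\rangle C$. Applying Proposition 4 to a witnessing set $X$ gives (b).

For the last statement, apply Proposition 4 to the truth set of $A'$ in $N$. The resulting $\Sigma$-announcement works for all realizable $\sigma\ni B$ simultaneously. ∎

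A plain $B$ can be replaced by the equivalent modal formula $B^\top$. So, on a free class, $B$ is knowable by $a$ if and only if $B\to\langle!\rangle\square_aB$ is valid: it makes no difference whether announcements are formulas or arbitrary increasing sets.

In the language of [2], the completeness theorems of that article turn this into a syntactic characterization. A modal formula $B$ is knowable on $\mathcal C_{\min}$ if and only if
$$B\to\bigvee\nolimits_A(A\wedge[A]\square_1B)\ \in\ \mathbf L_{\min},$$
with $A$ as in (c). The same holds for $\mathcal C_{\mathrm{equ}}$ and $\mathbf L_{\mathrm{equ}}$.

Proposition 4 allows quantifiers in the goal, so it can be iterated. This covers, for instance, conditional plans such as $B\to\langle!\rangle(C\wedge\square_a\langle!\rangle D)$, and games against an opponent who also makes announcements, such as $B\to[!]\langle!\rangle[!]C$.

**Proposition 6 (Nested quantifiers).** *Let $\mathcal C$ be a free class on which the validity of plain formulas is decidable. Then the validity of strictly positive formulas is decidable on $\mathcal C$.*

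By Propositions 2 and 7, this applies to $\mathcal C_{\min}$, $\mathcal C_{\mathrm{sym}}$ and $\mathcal C_{\mathrm{equ}}$.

*Proof.* We argue by recursion on the nesting depth of quantifiers. Depth $0$ is the hypothesis.

Let $P$ have positive depth. By Proposition 2, $P$ is equivalent to $P^\top$, which has the form $E(Q_1,\dots,Q_k)$. Here:

- $E(x_1,\dots,x_k)$ is modal, and the fresh atoms $x_i$ never occur on the left of $\to$, $\triangleright_G$ or $\triangleright_G^+$;
- each $Q_i$ is $[K_i]\langle!\rangle P_i$ or $[K_i][!]P_i$, where $K_i$ is modal and $P_i$ is strictly positive of smaller depth.

Let $\Sigma$ consist of the subformulas of the $K_i$ and of the subformulas of $E$ that contain no $x_i$. A set $\sigma$ is realizable if and only if $\hat\sigma\to\bigvee(\Sigma\setminus\sigma)$ is not valid, so realizability is decidable.

**We claim that the validity of $\hat\sigma\to Q_i$ is decidable.**

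If $Q_i=[K_i][!]P_i$, then $\hat\sigma\to Q_i$ is valid if and only if $\hat\sigma\to[K_i\wedge q]P_i$ is valid, where $q$ is a fresh atom.

If $Q_i=[K_i]\langle!\rangle P_i$, then $\hat\sigma\to Q_i$ is valid if and only if, for every realizable $\tau\supseteq\sigma\cup\{K_i\}$, there is a $\Sigma$-announcement $A$ such that
$$A\to K_i\qquad\text{and}\qquad\hat\tau\to A\wedge[A]P_i$$
are valid. This condition is clearly sufficient. For necessity, take the model $N$ of Proposition 4 for the goal $P_i$. Since $s_\tau$ satisfies $K_i$ and $Q_i$, there is an increasing $X$ with $s_\tau\in X\subseteq\|K_i\|$ and $N|X,s_\tau\models P_i$. The associated $A$ makes the second formula valid. It also makes $A\to K_i$ true throughout $N$, and therefore valid, because $N$ realizes every realizable type.

In both cases we are left with finitely many strictly positive formulas of smaller depth. This proves the claim.

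Let $D_i$ be the disjunction of the formulas $\hat\sigma$ such that $\sigma$ is realizable and $\hat\sigma\to Q_i$ is valid. The formula $E(D_1,\dots,D_k)$ is modal and computable, so the next claim completes the proof.

**We claim that $E(\bar Q)$ is valid if and only if $E(\bar D)$ is valid.** Each $D_i\to Q_i$ is valid and $E$ is monotone in the $x_i$. This gives one direction.

Conversely, suppose that $E(\bar D)$ fails in a $\mathcal C$-model $M_0$. For each $i$ and each realizable $\sigma$ with $\hat\sigma\to Q_i$ not valid, choose a $\mathcal C$-model with a point $t_{i,\sigma}$ that satisfies $\hat\sigma$ but not $Q_i$. Let $M$ be the disjoint union of these models and $M_0$, and let $L$ be the set of points of $M_0$.

By Proposition 3(2), $Q_i$ still fails at $t_{i,\sigma}$ in $M^L$. Suppose that $D_i$ fails at a point $u$ of $M_0$. Then $t_{i,\mathrm{tp}(u)}$ exists and is above $u$ in $M^L$. So $Q_i$ fails at $u$ in $M^L$.

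By induction on the subformulas $E'$ of $E$, if $E'(\bar D)$ fails at $u$ in $M_0$, then $E'(\bar Q)$ fails at $u$ in $M^L$. Indeed, all left-hand sides belong to $\Sigma$ and keep their truth values by Proposition 3(1), so the same witnesses apply. Hence $E(\bar Q)$ is not valid. ∎

## 6 Complexity

In this section, $\mathcal C$ is $\mathcal C_{\min}$, $\mathcal C_{\mathrm{sym}}$ or $\mathcal C_{\mathrm{equ}}$. We call the last two the *symmetric cases*. Proposition 7 combines Pratt's elimination method [19] with the device used in [2, Proposition 12] to obtain equivalence relations.

**Proposition 7.** *Let $\Delta$ be a finite set of modal formulas closed under subformulas, and let $H\subseteq\wp(\Delta)$. Consider the $\mathcal C$-models all of whose points have their $\Delta$-type in $H$. The set of $\Delta$-types occurring in these models is computable in time $2^{O(|\Delta|)}$.*

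*Proof.* For $\Gamma,\Gamma'\subseteq\Delta$, write $\Gamma\rightsquigarrow_G\Gamma'$ if the following hold for all $D\in\Gamma'$:

- if $D\triangleright_{G'}E\in\Gamma$ and $G'\subseteq G$, then $E\in\Gamma'$;
- if $D\triangleright^+_{G'}E\in\Gamma$ and $G'\cap G\neq\emptyset$, then $\Gamma'$ contains $E$ and $D\triangleright^+_{G'}E$.

Let $S_G$ be $\rightsquigarrow_G$ for $\mathcal C_{\min}$, and its intersection with its converse in the symmetric cases. Note that $S_G\subseteq S_{G'}$ when $G'\subseteq G$.

Start with the sets $\Gamma\in H$ that respect $\bot,\top,\vee,\wedge$, are closed under modus ponens and, in the symmetric cases, satisfy $\Gamma S_{\mathrm{Ag}}\Gamma$. Repeatedly remove a set that omits a member of $\Delta$ of the form $D\to E$, $D\triangleright_GE$ or $D\triangleright_G^+E$ without having witnesses for this among the remaining sets. Witnesses are as in the truth conditions, with $\subseteq$ for $\le$, $S_G$ for $R_G$ and membership for truth. This takes time $2^{O(|\Delta|)}$.

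In any $\mathcal C$-model, $tR_Gu$ implies that the types of $t$ and $u$ are related by $S_G$. So the types of a model of the required kind are never removed.

Conversely, we build one model from the surviving sets. For each surviving $\Gamma$, take a point labelled $\Gamma$. For each triple $(\Gamma,G,\Gamma')$ with $\Gamma,\Gamma'$ surviving and $\Gamma S_G\Gamma'$, take two new points labelled $\Gamma$ and $\Gamma'$, and relate the first to the second by $R_a$ for all $a\in G$. In the symmetric cases, take the reflexive symmetric closure of each $R_a$. This is an equivalence relation, since the pairs are disjoint. Order the points by inclusion of labels, and read the valuation from the labels.

Then $R_G$-related points have $S_G$-related labels. Moreover, each step $\Gamma\subseteq\Gamma_1\,S_G\,\Gamma_2$ can be followed from every point labelled $\Gamma$. By induction on formulas, the type of each point is its label. ∎

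**Proposition 8.** *The following problems, for plain $B$ and $C$, are NEXPTIME-complete on $\mathcal C$: the knowability of $B$, the validity of $B\to\langle!\rangle C$, and the synthesis problem. The lower bounds hold already in the language of [2].*

*Proof.* **Upper bounds.** Let $\Sigma$ be the set of subformulas of $B^\top$, and let $x$ be a fresh atom. Let $\Delta$ consist of $\Sigma$, $x$ and the subformulas of $C^x$. Its size is linear in the input. For $U$ closed upwards, put
$$H_U=\{\Gamma\subseteq\Delta:\ x\in\Gamma\text{ if and only if }\Gamma\cap\Sigma\in U\}.$$
The models whose types all lie in $H_U$ are those in which $V(x)=\|A_U\|$. By Proposition 2, $\hat\sigma\to A_U\wedge[A_U]C$ is valid if and only if every type $\Gamma\supseteq\sigma$ occurring in these models contains $x$ and $C^x$. Proposition 7 decides this in exponential time, and also computes the realizable types.

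By Proposition 5, it now suffices to guess one family $U$ for each realizable $\sigma\ni B^\top$. For synthesis, we guess one family for all of them. The guess has exponential size, and it describes the announcements to be made.

**Lower bounds.** We use the following problem. The input is a finite set $T$ and Boolean formulas $E_{t_1,t_2}(\bar p^1,\bar p^2)$ for $t_1,t_2\in T$, where $\bar p^1$ and $\bar p^2$ are disjoint $n$-tuples of atoms. The question is whether there are $f_1,f_2:\{0,1\}^n\to T$ such that
$$E_{f_1(\alpha_1),f_2(\alpha_2)}(\alpha_1,\alpha_2)\quad\text{is true for all }\alpha_1,\alpha_2 .$$
This problem is NEXPTIME-hard, by reduction from the tiling of an exponential torus with an initial condition [8, Section 6.1]. Let $n$-tuples code positions. The formula $E_{t_1,t_2}$ says that $t_1=t_2$ if the positions are equal, that the tiles match if the positions are adjacent, and that $t_1$ is the prescribed tile if the first position is initial.

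We omit the index of agent $1$. Take new atoms $g$ and $m$. For $i\in\{1,2\}$ and $t\in T$, take pairwise inconsistent conjunctions of literals $\ell_{i,t}$, each consisting of $\neg g$ and literals in further new atoms. With $\lambda$ ranging over the literals in $\bar p^i$, define
$$\mathsf{In}=g\wedge\bigwedge_{i,t}\Big(\neg(\ell_{i,t}\triangleright\bot)\wedge\bigwedge_\lambda(\lambda\to(\ell_{i,t}\triangleright\lambda))\Big),$$
$$\mathsf{Out}=g\wedge\neg\neg\bigvee_{t_1,t_2}\Big(E_{t_1,t_2}\wedge\bigwedge_i\big(\neg(\ell_{i,t_i}\triangleright\bot)\wedge\bigwedge_{t\ne t_i}(\ell_{i,t}\triangleright\bot)\big)\Big),$$
$$P=\neg g\vee\mathsf{Out},\qquad B_0=\mathsf{In}\wedge m\wedge\neg\square m,\qquad B=P\vee B_0 .$$

**We claim that if $f_1,f_2$ exist, then $B$ is knowable and a single announcement reaches $\square B$ from $B_0$.**

The formula $[P]P$ is valid. Indeed, the truth of $\mathsf{Out}$ at a point depends only on the points above it and on the $\ell_{i,t}$-points, and all of these survive the announcement of $P$. So announcing $P$ makes $B$ true everywhere.

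Let $\alpha^i$ be the conjunction of literals saying that $\bar p^i=\alpha$, and put
$$A=\mathsf{In}\vee\bigvee_{i,\alpha}(\ell_{i,f_i(\alpha)}\wedge\alpha^i).$$
Since $B_0$ implies $A$, it suffices to show that $[A]P$ is valid. A surviving point that does not satisfy $\mathsf{In}$ satisfies $\neg g$. So let $s\models\mathsf{In}$.

Above any point above $s$, there is a point $s'$ that decides all atoms of $\bar p^1$ and $\bar p^2$, say with values $\alpha_1,\alpha_2$. Every $\ell_{i,t}$-point accessible from a point above $s'$ satisfies $\alpha_i^i$. So it survives if and only if $t=f_i(\alpha_i)$. By $\mathsf{In}$, such points exist from every point above $s'$, for all $i$ and $t$. Hence, after the announcement, $s'$ satisfies the disjunct indexed by $f_1(\alpha_1),f_2(\alpha_2)$. Therefore $s$ then satisfies $\mathsf{Out}$.

**We claim that if $\mathcal C\models B_0\to\langle!\rangle\square B$, then $f_1,f_2$ exist.**

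We build a $\mathcal C_{\mathrm{equ}}$-model, in which any other agent has the identity relation. For each $\bar\alpha=(\alpha_1,\alpha_2)$ there is an $R$-class with the following points:

- $s_{\bar\alpha}$ and $s'_{\bar\alpha}$, which satisfy $g$, $\alpha_1^1$ and $\alpha_2^2$;
- for all $i$ and $t$, a point $u^{i,t}_{\bar\alpha}$, which satisfies $\ell_{i,t}$ and $\alpha_i^i$.

One more point $r$ forms a class of its own and satisfies $g$. The atom $m$ is false exactly at the points $s'_{\bar\alpha}$. Atoms not specified are false. Apart from reflexive pairs, the preorder has $r\le s_{\bar\alpha}$ for all $\bar\alpha$, and $u^{i,t}_{\bar\alpha}\le u^{i,t}_{\bar\beta}$ whenever $\alpha_i=\beta_i$.

Then $r\models B_0$. So there is an increasing $X\ni r$ such that $\square B$ holds at $r$ in the restriction to $X$. There, every $s_{\bar\alpha}$ satisfies $\mathsf{Out}$, as the following two cases show.

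- If $s'_{\bar\alpha}\notin X$, then $s_{\bar\alpha}$ satisfies $B$, $g$ and $\square m$, and hence $\mathsf{Out}$.
- If $s'_{\bar\alpha}\in X$, then $s'_{\bar\alpha}$ satisfies $B$ and $g$ but not $m$, and hence $\mathsf{Out}$. This formula has the same value at $s_{\bar\alpha}$.

So for each $i$ there is exactly one $t_i$ with $u^{i,t_i}_{\bar\alpha}\in X$, and $E_{t_1,t_2}(\bar\alpha)$ is true. Since $X$ is increasing, $t_i$ depends only on $\alpha_i$. This defines $f_1$ and $f_2$.

The two claims give all three lower bounds. ∎

## 7 Confluence

We now show that freeness cannot be traded for confluence. As in [14], we reduce from tiling. We use a spy point in the sense of [7].

We first reason classically. *Classical formulas* are built from atoms by $\neg$, $\wedge$ and $\square$, with the usual abbreviations. A *graph* is a classical Kripke model whose relation is reflexive and symmetric. A *subgraph* is obtained by deleting points and undirected edges other than loops.

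A *tile system* is a finite set $T$ with relations $H_1,H_2\subseteq T^2$. Let $e_1,e_2$ be the unit vectors. A *tiling* of a subset of $\mathbb N^2$ is a map $f$ into $T$ with $f(z)H_df(z+e_d)$ whenever both values are defined. It is undecidable whether $\mathbb N^2$ can be tiled [6]. Replacing $T$ by $T\times\mathbb Z_3^2$, we may assume that tiles have colours in $\mathbb Z_3^2$ and that an $H_d$-step adds $e_d$ to the colour.

**Proposition 9.** *From a tile system one can compute classical formulas $\mathsf{Pre}$ and $\mathsf{Near}$ such that:*

1. *If $\mathbb N^2$ can be tiled, then some graph has a point satisfying $\mathsf{Pre}$, while $\mathsf{Near}$ is false everywhere in all its subgraphs.*
2. *Otherwise there is a classical formula $A$ such that, in every graph, $\mathsf{Pre}\vee\mathsf{Near}$ implies $A$, and $\mathsf{Near}$ is true everywhere in the restriction to $A$.*

*Proof.* Take pairwise inconsistent conjunctions of literals $\mathsf{hub}$, $\mathsf{leaf}$, and $\mathsf t$ for $t\in T$. Let $\mathsf{cell}$ be the disjunction of the formulas $\mathsf t$. A *$d$-successor* of a cell with tile $t$ is an adjacent cell with a tile $t'$ such that $tH_dt'$. Put
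$$\langle d\rangle D=\bigvee_{tH_dt'}(\mathsf t\wedge\Diamond(\mathsf t'\wedge D)),\qquad\mathsf{lit}=\Diamond\mathsf{leaf},\qquad\mathsf{on}=\Diamond(\mathsf{cell}\wedge\mathsf{lit}).$$
Let $\mathsf{Clash}$, which has modal depth $6$, be the disjunction of the following formulas, for $\{d,d'\}=\{1,2\}$:

- (i) $\langle d\rangle\langle d'\rangle\mathsf{lit}\wedge\langle d'\rangle\langle d\rangle\neg\mathsf{lit}$;
- (ii) $\mathsf{leaf}\wedge\Diamond\langle d\rangle\mathsf{lit}\wedge\Diamond\langle d\rangle\neg\mathsf{lit}$;
- (iii) $\mathsf{hub}\wedge\neg\mathsf{on}\wedge\Diamond^4(\mathsf{hub}\wedge\mathsf{on})$.

Put $Z_0=\Diamond^6\mathsf{Clash}$, $Z_{i+1}=Z_i\vee(\neg\mathsf{leaf}\wedge\Diamond Z_i)$ and $\mathsf{Near}=Z_4$. All points within distance $6$ of a clash satisfy $\mathsf{Near}$. Therefore:

$(*)$ In any restriction that keeps all $\mathsf{Near}$-points, these points still satisfy $\mathsf{Near}$.

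The *label* of a cell is its tile if it has both a $1$-successor and a $2$-successor, and is $\star$ otherwise. Let $\mathsf{Pre}$ be
$$\mathsf{hub}\wedge\Diamond\mathsf{cell}\wedge\square^3\Big(\mathsf{cell}\to\Diamond\mathsf{hub}\wedge\mathsf{lit}\wedge\square\big(\mathsf{leaf}\to\bigvee_t\square(\mathsf{cell}\to\mathsf t\wedge\langle1\rangle\top\wedge\langle2\rangle\top)\big)\Big).$$

**(1)** Take the tiled grid $\mathbb N^2$, give each cell a leaf of its own, and add one hub adjacent to all cells. The hub satisfies $\mathsf{Pre}$. Because of the colours, the only $d$-successor of $z$ is $z+e_d$. In any subgraph, each of (i)–(iii) would thus assign opposite truth values to a single point. So there is no clash.

**(2)** By König's lemma, there is an $n$ such that the triangle $\Theta=\{z:|z|\le n\}$ cannot be tiled, where $|z|$ is the sum of the coordinates.

A *pattern* is a map from $\Theta$ to subsets of $T\cup\{\star\}$. Patterns are compared pointwise by inclusion. The pattern $\pi_v$ of a cell $v$ sends $z$ to the set of labels reached from $v$ by successor paths of displacement $z$. The pattern of a leaf is the union of the patterns of its adjacent cells. Having a given pattern is expressed by a formula, and is unaffected by the deletion of other leaves.

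The *rank* of a pattern is the least $|z|$ at which its value is not a singleton subset of $T$, and is $n+1$ if there is no such $z$. The pattern of a leaf has rank at most $n$, since otherwise it would tile $\Theta$.

List all patterns as $F_0,\dots,F_{h-1}$, in order of non-increasing rank. The *date* of a leaf is the index of its pattern. Given a graph $M_0$, obtain $M_{j+1}$ from $M_j$ by deleting the leaves of date $j$ that do not satisfy $\mathsf{Near}$ in $M_j$.

A composition of definable restrictions is definable. So there is a formula $A$, independent of $M_0$, that defines the set of $\mathsf{Near}$-points of $M_h$. By $(*)$, $\mathsf{Near}$ implies $A$, and $\mathsf{Near}$ holds everywhere in the restriction to $A$. It remains to show that $\mathsf{Pre}$ implies $A$.

Suppose that $s$ satisfies $\mathsf{Pre}$ but not $A$. By $(*)$, $s$ satisfies $\mathsf{Near}$ in no $M_j$. Call a cell *close* if it is reached from $s$ by a path of at most three cells. Then $s$, the close cells and their leaves are never clashes. Moreover, these leaves never satisfy $\mathsf{Near}$, so each is deleted at its date. For a close cell $v$, let $\delta(v)$ be the latest date of its leaves. Thus $v$ is lit in $M_j$ if and only if $j\le\delta(v)$, and $\pi_v\subseteq F_{\delta(v)}$.

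Choose a cell $w$ adjacent to $s$ with $j^*=\delta(w)$ maximal, and a leaf $y$ of $w$ of date $j^*$. Let $k$ be the rank of $F_{j^*}$. By $\mathsf{Pre}$, we have $1\le k\le n$. Choose a $d$-successor $v_d$ of $w$ for $d=1,2$, a $2$-successor $v_{12}$ of $v_1$, and a $1$-successor $v_{21}$ of $v_2$. These four cells exist by $\mathsf{Pre}$, and they are close.

**We claim that $\delta(v)\le j^*$ for each of these four cells $v$.** In $M_{j^*+1}$, the point $s$ does not satisfy $\mathsf{on}$, and $v$ is adjacent to a hub within distance $4$ of $s$. Since (iii) fails at $s$, the cell $v$ is not lit there.

It follows that $F_{\delta(v)}$ has rank at least $k$. Also $\delta(v_d)<j^*$, because $v_d$ and $w$ have different colours and $F_{j^*}(0)$ is a singleton. Finally $\delta(v_{12})=\delta(v_{21})$, because (i) always fails at $w$.

**We claim that $\pi_{v'}\subseteq F_{\delta(v_d)}$ for every $d$-successor $v'$ of every cell adjacent to $y$.** Let $j=\delta(v_d)$. The leaf $y$ is present in $M_j$ and in $M_{j+1}$, and (ii) fails at $y$ in both. So $v'$, like $v_d$, is lit in $M_j$ and not in $M_{j+1}$. Hence $v'$ has a leaf of date $j$, and the claim follows.

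Now let $|z|=k$. Successor paths from $w$ of length less than $k$ end in cells labelled by tiles, so they can be extended in both directions. Thus $F_{j^*}(z)$ is nonempty. By the last claim, it is contained in the union of the sets $F_{\delta(v_d)}(z-e_d)$ for $z\ge e_d$. Each of these is a singleton subset of $T$.

If both sets occur, they are equal. Indeed, a path from $v_{12}$ of displacement $z-e_1-e_2$ shows that
$$F_{\delta(v_1)}(z-e_1)=F_{\delta(v_{12})}(z-e_1-e_2).$$
The same holds for $v_2$ and $v_{21}$, and $\delta(v_{12})=\delta(v_{21})$.

So $F_{j^*}(z)$ is a singleton subset of $T$ whenever $|z|=k$. This contradicts the definition of $k$. ∎

**Proposition 10.** *Knowability and synthesis are undecidable on the following classes:*

1. *the confluent frames of $\mathcal C_{\mathrm{sym}}$;*
2. *the confluent frames of $\mathcal C_{\mathrm{equ}}$, if there are at least two agents.*

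*Proof.* In case (1), put $\boxdot=\square_1$, $S=R_1$ and $p^\circ=\neg\neg p$. In case (2), put $\boxdot=\square_1\square_2\square_1$, $S=R_1\circ R_2\circ R_1$ and $p^\circ=\neg\neg\square_1p$. In both cases $S$ is reflexive, symmetric and confluent. Moreover, $s\models\boxdot D$ if and only if $D$ holds at all $u$ with $s\le t\,S\,u$ for some $t$.

Extend $\circ$ to classical formulas so that it commutes with $\neg$ and $\wedge$, and $(\square D)^\circ=\neg\neg\boxdot D^\circ$. With $m$ a fresh atom, let
$$B=\mathsf{Near}^\circ\vee(\mathsf{Pre}^\circ\wedge m\wedge\neg\square_1m).$$

**We claim that if $D$ is valid on graphs, then $D^\circ$ is valid.** The increasing sets $X$ with $X=\neg\neg X$ form a Boolean algebra. On it, $\neg\neg\boxdot$ preserves finite meets, and $\neg\neg\boxdot X\subseteq X$.

Also $X\subseteq\boxdot\neg\boxdot\neg X$. To see this, let $s\in X$ and $s\le t\,S\,u\le v$. Confluence and symmetry give $t'\ge t$ with $v\,S\,t'$. As $t'\in X$, we get $v\notin\boxdot\neg X$.

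So the algebra validates $\mathbf{KTB}$, which is the logic of graphs [9]. This proves the claim.

Let $D_A$ be the classical relativization of $D$, obtained by recursively replacing $\square E$ with $\square(A\to E)$.

**We claim that, at the points of $\|A^\circ\|$, the formula $D^\circ$ holds in $M|A^\circ$ if and only if $(D_A)^\circ$ holds in $M$.** The restriction $M|A^\circ$ is confluent, and its relation $S$ is the restriction of $S$.

In case (2), the latter fact needs $\|A^\circ\|$ to be closed under $R_1$. By confluence and transitivity, the sets $\|\square_1E\|$ are closed under $R_1$, and this property is preserved by $\neg$ and $\wedge$. It also shows that $p^\circ$ keeps its value in the restriction.

The claim now follows by induction on $D$. In the modal step, confluence shows that $\boxdot(A^\circ\to E)$ holds at $s$ exactly when $E$ holds at all $u\in\|A^\circ\|$ with $s\le t\,S\,u$ for some $t$.

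Suppose that there is no tiling, and take $A$ from Proposition 9(2). By the two claims, $B\to A^\circ$ and $[A^\circ]\mathsf{Near}^\circ$ are valid. Hence $B\to A^\circ\wedge[A^\circ]\square_1B$ is valid.

Suppose that there is a tiling, and take the graph built for Proposition 9(1). In both cases we let $\le$ and the relations of any other agents be the identity.

- In case (1), use the graph itself, and let $s$ be the hub.
- In case (2), use the pairs $(v,e)$ where $e$ is an edge at $v$ other than a loop, with the valuation of $v$. Let $R_1$ relate pairs with the same vertex, and $R_2$ pairs with the same edge. Let $s$ be a pair over the hub.

In case (2), each restriction determines a subgraph, made of the vertices with a remaining pair and the edges with both pairs remaining. In that restriction, $D^\circ$ holds at $(v,e)$ if and only if $D$ holds at $v$ in the subgraph.

Make $m$ true only at $s$. Then $s\models B$, and $\mathsf{Near}^\circ$ is false everywhere in every restriction. So, in a restriction, $\square_1B$ at $s$ would give $\square_1(m\wedge\neg\square_1m)$, which reflexivity excludes.

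Thus $B$ is knowable if and only if there is no tiling. The same equivalence holds for the existence of a single announcement reaching $\square_1B$ from $B$. ∎

## 8 Conclusion

Without confluence, a truth that can always be made known can be made known by combining its own subformulas. Several questions remain.

First, the procedure of Proposition 6 costs at least one exponential for each level of nesting. We have not determined the exact complexity of the strictly positive fragment, and we have not treated quantifiers in other positions.

Second, Proposition 5 shows that a single existential quantifier may be read as ranging over formulas or over increasing sets. For nested quantifiers, our result concerns increasing sets only. Restricting each announcement to a formula evaluated in the current model gives a different problem.

Third, Proposition 10 leaves open the case of one agent on confluent frames with an equivalence relation.

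Fourth, our characterization of the knowable formulas is in terms of derivability. It does not provide a grammar for the successful formulas mentioned in [2].
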